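\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\DeclareMathOperator{\Iso}{Iso}

\begin{document}

\title{Ironing in Competitive Markets with Imperfectly Legible Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single competitive market with finitely many states, in which informed sellers' supply curves are ranked by the state and uninformed buyers confuse nearby prices. Call prices orderly if they are weakly lower when supply is larger. T\^atonnement keeps orderly prices orderly, and so it can miss the fully revealing equilibrium. We characterize where it goes instead. Suppose each buyer draws a reading of the price from smoothing-spline weights, and excess demand has a dominant diagonal. As confusion vanishes, every path from orderly prices approaches a unique price function, which irons full-information excess demand. It pools states whenever full-information prices are not orderly. The result covers every population of coarse or perfect causal models in the market of Antler and Spiegler (2024). With sufficiently many consumers of nearly equal valuations, the limit in that market solves a new Bellman equation, for a wider class of reading rules. In linear markets, including ones where buyers' models are correct, Walrasian stability selects a unique equilibrium under the spline rule. It converges to the ironed one at a rate that is independent of the number of states.
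\end{abstract}

\section{Introduction}

A competitive price has two tasks. It clears the market, and it tells uninformed traders what informed traders know. Radner (1979) showed that with finitely many states, it can generically perform both without compromise: Different states have different market-clearing prices, and so the price identifies the state.

Antler and Spiegler (2024, henceforth AS) asked what remains of this logic when buyers interpret prices through flawed models. Their consumers try to infer a product's hidden charges from its headline price, each according to a subjective theory. The theories distort prices in a way that is summarized by a Bellman equation. Yet full revelation survives, and each consumer extracts from the price exactly the variables he looks for.

Both results treat the price as a label. It does not matter how close two labels are, or in what order they appear. But a Walrasian market has an order of its own. When buyers know only the price, the demand curve is the same in all states, and larger supply pushes the price down. A fully revealing equilibrium may require the opposite: a higher price in the state with the larger supply, because buyers who recognize that state like it better. We will see that this happens robustly in the AS market, and also when buyers' models are correct.

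In this paper we determine what the market does when the two orders conflict. We consider one market with finitely many states and ranked supply curves. Buyers confuse nearby prices, to a degree $\eta$ that we send to zero. A price function is \textit{orderly} if the price is weakly lower in states with larger supply. An uninformative price is orderly, and so is the rational-expectations price in the AS market. Our starting observation is that t\^atonnement cannot leave the set of orderly price functions. To change places, two prices must meet. When they meet, demand is the same in both states, and the difference in supply sends them back.

Our main result is that \textit{the market irons}. Suppose each buyer draws his reading of the price from the weights of a smoothing spline, and suppose full-information excess demand has a dominant diagonal. The latter holds for every population of coarse or perfect causal models in the AS market. Theorem \ref{iron} shows that as $\eta\to0$, all paths that start at orderly prices end up near a single price function. This function divides the states into pools. Within a pool, full-information excess demand averages to zero, and no group of the pool's lowest-supply states has positive average excess demand. The outcome coincides with the full-information equilibrium if and only if the latter is orderly. Otherwise, some prices are at a distance of order $\eta$ from each other. As buyers get better at telling prices apart, these prices move closer together, and the confusion persists.

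Theorem \ref{bell} turns to the case on which AS focus, where consumers' valuations are nearly equal. When each cognitive type is sufficiently numerous, the limit is the same for every reading rule that satisfies three simple conditions. It solves a Bellman equation that differs from the one in AS: The price in a state is the highest willingness to pay among all types \textit{and all states with weakly higher potential charges}. As a result, even a single model that is unbiased on average can raise the average price. With additive charges, the effect of any population of sparse coarse models reduces to a price floor, outside the states with the highest charges.

In linear markets we can dispense with the adjustment process and its starting point, and buyers can simply regress payoffs on prices. Theorem \ref{lin} shows that under the spline rule, exactly one equilibrium is stable in the textbook Walrasian sense. Its mean squared distance from the ironed equilibrium is at most of order $\eta$, uniformly in the number of states.

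This has consequences for the standard theory. In a linear asset market with correctly specified traders, the limit is the isotonic regression of the full-information price. It exists when rational expectations equilibrium (REE) does not, and it pools states in an open set of economies. Moreover, when finite economies approximate a continuous, bounded economy with a monotone noisy REE, their stable equilibria converge to that REE. Their fully revealing equilibria generally do not.

\section{The Model}

We begin with the AS market and change one thing, namely how consumers read prices. We then list the three properties of this market on which the main theorem relies.\bigskip

\noindent\textit{Supply}

\noindent There are $N\geq2$ states, each a vector $\theta=(\theta_1,\ldots,\theta_n)$ of exogenous variables. State $i$ has probability $\mu_i>0$ and potential hidden charge $S_i$. We label the states so that $S_1>\cdots>S_N$. A unit measure of firms observe the state. A firm of type $\pi\sim U[0,1]$ can sell one unit at cost $c$, collecting the headline price $\phi$ and an add-on $\pi S_i$. When some but not all firms are active, supply is
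\[
Q_i(\phi)=1-\frac{c-\phi}{S_i}
\]
and the average add-on among active firms is $(S_i+c-\phi)/2$.\bigskip

\noindent\textit{Demand}

\noindent Consumers' bare valuations lie in $[v^*-\varepsilon,v^*+\varepsilon]$. Let $\Delta=v^*-c$ and $r_i=c+2\Delta-S_i$. Thus, $r$ is the REE price function in the $\varepsilon\to0$ limit. We assume
\begin{equation}
S_1-S_N+2\varepsilon<2\Delta<S_N-2\varepsilon \label{cond}
\end{equation}
For small $\varepsilon$, this is the AS condition for interior equilibrium. Prices lie in $I=[r_1-2\varepsilon,r_N+2\varepsilon]$, where (\ref{cond}) ensures that $0<Q_i<1$. A price function is a vector $h\in I^N$. We write $|I|$ for the length of $I$ and $\|\cdot\|$ for the maximum norm.

In state $i$, the valuation $v^*$ net of the average add-on is $(r_i+h_i)/2$. There is a finite set $\mathcal{G}$ of cognitive types. Type $G$ is described by a transition matrix $\beta_G$ that leaves $\mu$ invariant. When he takes the state to be $j$, his estimate of the net value is
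\[
V_{Gj}(h)=\sum_l\beta_G(l\mid j)\,\frac{r_l+h_l}{2}
\]
A \textit{coarse} type attends to a subset $M$ of the variables, and his matrix is $\mu(\theta'\mid\theta'_M=\theta_M)$. The rational type has the identity matrix. AS (Lemma 1) show that every causal model given by a perfect directed acyclic graph has such a representation. Denote $V_j(h)=\max_GV_{Gj}(h)$.

Let $d_G(z)$ be the measure of type-$G$ consumers whose valuation is at least $v^*-z$. We assume that $d_G$ is Lipschitz. It equals $0$ for $z\leq-\varepsilon$, and it equals the type's total measure $m_G>1$ for $z\geq\varepsilon$. If all consumers took the state to be $j$, demand at the price $\phi$ would be
\[
D_j(\phi;h)=\sum_Gd_G\big(V_{Gj}(h)-\phi\big)
\]
\textit{Full-information excess demand} in state $i$ is $E_i(h)=D_i(h_i;h)-Q_i(h_i)$.

This market has the following properties.

\begin{description}
\item[(A1)] The functions $Q_i$ and $D_j$ are Lipschitz, and $Q_1>\cdots>Q_N$ on $I$.
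\item[(A2)] For all $i,j,h$, the difference $D_j(\phi;h)-Q_i(\phi)$ is non-negative at $\phi=\min I$ and non-positive at $\phi=\max I$.
\item[(A3)] There is $\kappa>0$ such that $h_i-h_i'=\|h-h'\|$ implies $E_i(h)-E_i(h')\leq-\kappa\|h-h'\|$.
\end{description}

Property (A1) holds because $\phi<c$ on $I$. Property (A2) holds because $V_{Gj}(h)\in[r_1-\varepsilon,r_N+\varepsilon]$, so that everyone buys at $\min I$ and no one buys at $\max I$. Property (A3) is the dominant-diagonal condition. It holds with $\kappa=1/S_1$: Estimates rise by at most half as much as the price in state $i$, hence demand weakly falls while supply rises. From now on, a \textit{market} is any collection $(I,\mu,Q,D)$ that satisfies (A1)--(A3), where $I$ is a compact interval.\bigskip

\noindent\textit{Reading prices}

\noindent A \textit{reading rule} assigns to each $\phi$ and $h$ a probability distribution $\gamma(\cdot\mid\phi;h)$ over states, such that $\Gamma_{ij}=\gamma(j\mid h_i;h)$ is Lipschitz in $h$. On seeing $\phi$, each consumer independently recalls one state from this distribution and applies his model to it. Aggregate demand is therefore
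\begin{equation}
\widehat D(\phi;h)=\sum_j\gamma(j\mid\phi;h)D_j(\phi;h) \label{dem}
\end{equation}
Acting on a single recalled case is in the spirit of Osborne and Rubinstein (1998) and Spiegler (2006). When demand is linear, (\ref{dem}) is also the demand of consumers who average over all states (see Section 4).

Our leading rule comes from non-parametric regression. To estimate a state-dependent quantity $x\in\mathbb{R}^N$ from the price, choose the function $f$ that minimizes
\begin{equation}
\sum_j\mu_j\big(x_j-f(h_j)\big)^2+\eta\int_If'(\phi)^2\,d\phi \label{spl}
\end{equation}
This is the linear smoothing spline. It is also the posterior mean under a Brownian prior on $f$ with a diffuse level and Gaussian errors, in which case $\eta$ is inversely proportional to the number of observations (see Kimeldorf and Wahba (1970)). The minimizer is affine between adjacent prices and constant beyond the extreme ones. It is linear in $x$. It lies between $\min x$ and $\max x$, since truncation would otherwise lower (\ref{spl}). Hence $f(\phi)=\sum_j\gamma(j\mid\phi;h)x_j$ for some probability weights $\gamma$, which we call the \textit{spline rule}.\bigskip

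\noindent\textit{Equilibrium}

\noindent The price in each state responds to excess demand in that state, while consumers' estimates track the current price function:
\begin{equation}
\dot h_i=\widehat D(h_i;h)-Q_i(h_i) \label{tat}
\end{equation}
A \textit{path} is a solution of (\ref{tat}), and an \textit{equilibrium} is a rest point. A price function is \textit{orderly} if $h_1\leq\cdots\leq h_N$.

\subsection{The Order of Prices}

AS derive full revelation from the fact that two states with the same price have the same demand but different supply. The same fact restricts how prices can move.

\begin{proposition}\label{order}
Fix any market and any reading rule. If $i<j$ and $h_i(0)\leq h_j(0)$, then $h_i(t)<h_j(t)$ for all $t>0$. Moreover, an orderly equilibrium exists.
\end{proposition}

\begin{proof}
The R.H.S of (\ref{tat}) is Lipschitz, and by (A2) it does not point out of $I^N$. Paths are thus unique and remain in $I^N$. Whenever $h_i=h_j$, we have $\dot h_j-\dot h_i=Q_i(h_i)-Q_j(h_i)>0$. This proves the first claim. The orderly price functions therefore form a compact, convex, forward-invariant set. By Brouwer's theorem, the time-$1/k$ map has a fixed point in this set. Any limit point of these fixed points as $k\to\infty$ is a rest point.
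\end{proof}

The first claim uses nothing about consumers' reasoning, except that the price is all they observe.

\subsection{The Full-Information Benchmark}

By (A2) and the Poincar\'e--Miranda theorem, there is a price function $h^F$ with $E(h^F)=0$. By (A3), it is unique. In the AS market, $h^F$ is their fully revealing equilibrium whenever its entries are distinct. Market clearing implies $|h_i^F-V_i(h^F)|\leq\varepsilon$. Since $V$ is a contraction with modulus $\frac12$, $h^F$ is within $2\varepsilon$ of the solution $h^B$ of
\begin{equation}
h_i=\max_G\sum_l\beta_G(l\mid i)\,\frac{r_l+h_l}{2} \label{AS}
\end{equation}
This is the AS Bellman equation, written in terms of prices. If $h^F$ is not orderly, Proposition \ref{order} implies that no path from orderly prices approaches it. Every non-trivial coarse model creates this possibility.

\begin{proposition}\label{prev}
In the AS market, suppose the state space is a product set, each variable takes at least two values, and all types are coarse. If some type attends to some but not all variables, then $h^B$ fails to be orderly for a non-empty open set of charge functions $S$ that satisfy (\ref{cond}) for small $\varepsilon$. Otherwise, $h^B$ is always orderly.
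\end{proposition}

\begin{proof}
Let $M$ be such a type, and fix a state $\theta^0$. Let $\theta'\neq\theta^0$ agree with $\theta^0$ on $M$, and let $\theta''$ differ from $\theta^0$ in every variable. For small $t>0$, define
\[
x=c-\Delta+t\mathbf{1}_{\theta^0},\qquad h=\max_G\beta_Gx,\qquad r=2x-h
\]
Then $h$ solves (\ref{AS}), and $S=c+2\Delta-r$ is close to the constant $3\Delta$. We have
\[
h(\theta')\geq c-\Delta+t\mu(\theta^0\mid\theta^0_M)>c-\Delta+t\mu(\theta^0)\geq h(\theta'')
\]
and $S(\theta')-S(\theta'')=h(\theta')-h(\theta'')>0$. Since $h^B$ is continuous in $S$, both $h^B$ and $S$ remain strictly higher at $\theta'$ than at $\theta''$ for all nearby one-to-one $S$. For the last claim, note that when every type attends to all variables or to none, the contraction $V$ maps orderly functions to orderly functions.
\end{proof}

\section{Analysis}

We now describe where the market goes. For $i=0,\ldots,N$, let
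\[
U_i(h)=\sum_{j>i}\mu_jE_j(h)
\]
This is the probability-weighted full-information excess demand of the states above $i$.

\begin{definition}
An orderly price function $h$ is an ironed equilibrium if $U_0(h)=0$, and for every $i=1,\ldots,N-1$, $U_i(h)\leq0$, with equality whenever $h_i<h_{i+1}$.
\end{definition}

Call a maximal set of states that share a price a \textit{pool}. The definition says that each pool clears on average, and that no upper segment of a pool would bid its price up if it were separated from the rest. Equivalently, $h=\Iso(h+E(h))$, where $\Iso$ is isotonic regression, i.e., the $\mu$-weighted least-squares projection on non-decreasing vectors. The definition makes no reference to how prices are read.

\begin{theorem}\label{iron}
Consider any market that satisfies (A1)--(A3), and suppose consumers follow the spline rule.\medskip

\noindent$(i)$ There is a unique ironed equilibrium $h^*$.\medskip

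\noindent$(ii)$ For every $\xi>0$ there are $T,\eta_0>0$ such that for all $\eta<\eta_0$, every path that starts at orderly prices satisfies $\|h(t)-h^*\|\leq\xi$ for all $t\geq T$. In particular, all orderly equilibria converge to $h^*$ as $\eta\to0$.\medskip

\noindent$(iii)$ If $h^F$ is orderly, then $h^*=h^F$. Otherwise, $U_i(h^*)<0$ for some $i$. For every such $i$, orderly equilibria satisfy
\[
\lim_{\eta\to0}\frac{h_{i+1}-h_i}{\eta}=\frac{Q_i(h_i^*)-Q_{i+1}(h_i^*)}{|U_i(h^*)|}
\]
\end{theorem}

The theorems are proved in the Appendix. For the intuition behind this one, note that confusion moves demand between states with nearby prices. Let $u_i$ be the net amount of demand that the states above $i$ lose in this way, and let $g_i=h_{i+1}-h_i$. Under the spline rule, approximately,
\[
\dot g_i=\frac{g_iu_i}{\eta}+Q_i-Q_{i+1}
\]
If $u_i>0$, the upper states suffer from being confused with the lower ones. Widening the gap helps them, which widens it further, and the gap grows at the rate $u_i/\eta$. Thus, a positive transfer cannot last. If $u_i<0$, recognition hurts the upper states. The gap then shrinks until consumers detect just enough of the difference to match the difference in supply. A negative transfer can last forever, but only between prices that nearly coincide. These are the two conditions that define ironing.

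Part $(iii)$ qualifies the meaning of full revelation. For every $\eta>0$, equilibrium prices are distinct, and an outsider with unlimited precision could invert them. The traders themselves cannot. The transfer $u_i$ converges to $U_i(h^*)\neq0$, and so the share of consumers who misread the price stays bounded away from zero.

\subsection{A Modified Bellman Equation}

Return to the AS market. When consumers are numerous and have similar valuations, the limit has an explicit form, and it does not depend on the spline. Call a family of reading rules, indexed by $\eta$, \textit{regular} if the following hold at every orderly $h$.

\begin{description}
\item[(R1)] $\Gamma_{jj}\geq\mu_j$ for every $j$.
\item[(R2)] $\Gamma_{ij}\leq\Gamma_{i+1,j}$ whenever $i<j$.
\item[(R3)] $\Gamma_{ij}|h_i-h_j|\leq\rho(\eta)$ for all $i,j$, where $\rho$ is independent of $h$ and $\rho(\eta)\to0$ as $\eta\to0$.
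\end{description}

That is, a state's own price does not count against it; a state is recalled more often as the price rises toward its own; and distant prices are rarely confused. The spline rule is regular, by Lemma \ref{spline} in the Appendix. So is the similarity-weighted rule $\gamma(j\mid\phi;h)\propto\mu_je^{-|\phi-h_j|/\eta}$. Its normalizing sum at $\phi=h_i$ lies in $[\mu_i,1]$, which gives (R1) and (R3). Moving from $h_i$ to $h_{i+1}$ multiplies the weight of each $j>i$ by $e^{g_i/\eta}$ and no weight by more, which gives (R2).

Let $\bar h$ be the solution of
\begin{equation}
h_i=\max_{j\leq i}\ \max_G\ \sum_l\beta_G(l\mid j)\,\frac{r_l+h_l}{2} \label{new}
\end{equation}
The R.H.S is a contraction, hence $\bar h$ exists and is unique. It is orderly.

\begin{theorem}\label{bell}
In the AS market, suppose that $m_G\mu_i>1$ for all $G$ and $i$, and fix any regular family of reading rules. For every $\xi>0$ there are $T,\eta_0>0$ such that for all $\eta<\eta_0$, every path that starts at orderly prices satisfies
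\[
\|h(t)-\bar h\|\leq2\varepsilon+\xi\qquad\text{for all }t\geq T
\]
\end{theorem}

Thus, when we send $\eta$ and then $\varepsilon$ to zero, (\ref{new}) replaces (\ref{AS}). In the Markov decision problem behind (\ref{AS}), an action is a subjective model. In (\ref{new}), an action is a model together with a state that has weakly higher charges. The reason is that optimistic consumers are numerous enough to hold up the price of any state they like. All states with lower charges are then trapped above that price.

\subsection{An Example with Two Fees}

Let $\theta$ be uniform on $\{0,1\}^2$, and let $S=30+6\theta_1+12\theta_2$, $c=24$ and $v^*=36$. There is a single type, of measure greater than $4$, who attends only to the smaller fee $\theta_1$. His estimates are $V_1=V_3=(12+h_1+h_3)/4$ and $V_2=V_4=(24+h_2+h_4)/4$. The three price functions are:
\[
\begin{array}{lcccc}
\text{State} & (1,1) & (0,1) & (1,0) & (0,0)\\
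S & 48 & 42 & 36 & 30\\ \hline
\text{Rational expectations, }r & 0 & 6 & 12 & 18\\
\text{Equation (\ref{AS}), }h^B & 6 & 12 & 6 & 12\\
\text{Equation (\ref{new}), }\bar h & 8 & 12 & 12 & 12
\end{array}
\]

Suppose the market starts at $r$. The consumer likes state $(0,1)$ and dislikes $(1,0)$, and so the two prices move toward each other. To reach $h^B$ they would have to cross. Instead they stick together. In the limit, the price $12$ no longer reveals $\theta_1$, the one variable the consumer cares about. The price in $(1,1)$ also exceeds its level under $h^B$, although this state is not pooled. The higher price in $(1,0)$ attracts less exploitative firms, and this improves the consumer's opinion of both states with $\theta_1=1$.

\subsection{Comparison with Full Revelation}

AS show that a single model leaves the average price at its REE level, so that it takes cognitive diversity to raise it. In the example, a single model raises it from $9$ to $11$. This is a general effect.

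\begin{proposition}\label{comp}
$(i)$ $\bar h\geq h^B$ in every state, and $\bar h=h^B$ if and only if $h^B$ is orderly.
$(ii)$ Adding a type weakly raises $\bar h$ in every state.
$(iii)$ With a single type, the expectation of $\bar h$ strictly exceeds that of $r$ if and only if $h^B$ is not orderly.
\end{proposition}

\begin{proof}
The operators in (\ref{AS}) and (\ref{new}) are monotone contractions. Raising such an operator raises its fixed point. This gives $(ii)$ and the inequality in $(i)$. If $h^B$ is orderly, it solves (\ref{new}). If not, it differs from the orderly $\bar h$. With a single type, taking expectations in (\ref{AS}) shows that $h^B$ and $r$ have the same mean. Hence $(iii)$ follows from $(i)$.
\end{proof}

A higher headline price means more trade and a lower average add-on. Under the conditions of Theorem \ref{bell}, ironing therefore reinforces the shift from hidden to visible payments that AS identify. Its effect on the information that prices carry can be drastic.

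\begin{proposition}\label{floor}
Let $\theta$ range over $\{0,1\}^n$, and let $S=s_0+\sum_k\alpha_k\theta_k$ with all $\alpha_k>0$. Suppose there is at least one non-rational type, and each such type is coarse and attends to at most $d$ variables. Then there is a number $\phi^\circ$ such that in every state with $S_i\leq S_1-d\max_k\alpha_k$,
\[
\bar h_i=\begin{cases}\max\{\phi^\circ,r_i\}&\text{if }\mathcal{G}\text{ includes the rational type}\\ \phi^\circ&\text{otherwise}\end{cases}
\]
\end{proposition}

\begin{proof}
Let $\phi^\circ$ be the maximum of $V_{Gj}(\bar h)$ over all states $j$ and non-rational types $G$. The maximizing type's estimate depends on at most $d$ variables. Setting all the others to $1$, we obtain a maximizing state $j$ with $S_j\geq S_1-d\max_k\alpha_k$, and hence $j\leq i$. Without a rational type, (\ref{new}) gives $\bar h_i=\phi^\circ$. With one, since $r+\bar h$ is increasing, it gives $\bar h_i=\max\{\phi^\circ,(r_i+\bar h_i)/2\}$, which is equivalent to the claim.
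\end{proof}

When the fees are independent, equally likely to be on or off, and of comparable size, the excluded states have exponentially small probability as $n$ grows with $d$ fixed. Note, however, that Theorem \ref{bell} requires larger populations when states are rarer. For smaller populations, the relevant characterization is Theorem \ref{iron}.

\section{Linear Markets and Walrasian Stability}

Up to now we have assumed that the market starts at orderly prices, and that each consumer acts on one reading of the price. In linear markets, neither assumption is needed. Call a market \textit{linear} if each $Q_i$ is affine with a slope in $[0,\sigma]$, and
\[
D_j(\phi;h)=X_j(h)-\phi,\qquad X(h)=X^0+\delta Bh
\]
where $0\leq\delta<1$ and $B$ is a transition matrix that leaves $\mu$ invariant. We maintain (A1) and (A2), whereas (A3) holds automatically. Under the spline rule, $\widehat D(\phi;h)=W(\phi)-\phi$, where $W$ is the regression (\ref{spl}) of $X(h)$ on the price. Thus, we may assume that every consumer acts on the regression estimate.

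An equilibrium $h$ is \textit{Walrasian stable} if in every state $i$, holding beliefs fixed, $\widehat D(\phi;h)-Q_i(\phi)$ is positive for $\phi\in I$ slightly below $h_i$ and negative for $\phi\in I$ slightly above $h_i$.

\begin{theorem}\label{lin}
In a linear market with the spline rule, for every $\eta>0$ there is exactly one Walrasian stable equilibrium $h^\eta$. It is the unique orderly equilibrium, and
\[
\sum_i\mu_i(h_i^\eta-h_i^*)^2\leq\frac{(1+\sigma)|I|+\max_I(Q_1-Q_N)}{1-\delta}\,\eta
\]
\end{theorem}

The theorem requires no genericity assumption. The bound depends neither on the number of states nor on their probabilities.

As an application, consider the AS market with a single type of measure $m>1$, uniformly distributed valuations, and consumers who act on the regression estimate $W$. Excess demand has the same sign as $W(\phi)-\phi-\widetilde Q_i(\phi)$, where $\widetilde Q_i=2\varepsilon Q_i/m-\varepsilon$. Equilibria and their stability are therefore those of a linear market with supply $\widetilde Q$ and $\delta=\frac12$. Since $|\widetilde Q_i|<\varepsilon$ and $\Iso$ is non-expansive in the maximum norm, the ironed equilibrium of that market is within $2\varepsilon$ of the unique solution of
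\[
h=\Iso\Big(\beta_G\,\frac{r+h}{2}\Big)
\]
In the example of Section 3.2, this solution is $(7,9,9,11)$. Whether consumers average or sample affects the level and extent of the pool. In both cases, the two states whose prices would have to cross are pooled.

\section{Correctly Specified Traders}

In the AS market, the conflict between the two orders is caused by wrong models. But it can also arise because informed traders have more than one motive to trade.

Consider an asset whose expected payoff in state $i$ is $X_i\in[0,1]$. Informed traders demand $y_i-\phi$, where $y_i\in[0,1]$ reflects both their information and a hedging need. Assume $y_1<\cdots<y_N$. Uninformed traders demand the difference between their estimate of the payoff and the price. This is a linear market with $I=[0,1]$, $Q_i(\phi)=\phi-y_i$ and $\delta=0$. Its full-information price is $h^F=(X+y)/2$.

Since supply curves are distinct, any REE must be fully revealing. Hence an REE exists if and only if $h^F$ is one-to-one. This is generically the case, as in Radner (1979), and the exceptions are of the kind discovered by Kreps (1977). Now suppose uninformed traders regress the payoff on the price using (\ref{spl}). Since $E(h)=2(h^F-h)$, Theorem \ref{lin} yields
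\begin{equation}
h^*=\Iso(h^F),\qquad\sum_i\mu_i(h_i^\eta-h_i^*)^2\leq3\eta \label{iso}
\end{equation}
With two states, for instance, $h^*$ is fully revealing when $h_1^F<h_2^F$, and completely uninformative when $h_1^F\geq h_2^F$. The knife-edge case in which REE fails to exist is the boundary of an open region in which the limit price reveals nothing.

The uniformity of (\ref{iso}) also addresses a tension between two classic models. When $y$ and $X$ are continuously distributed, the standard noisy REE reveals $y$ and nothing else, as in Grossman and Stiglitz (1980). Its price is $(y+\mathbb{E}[X\mid y])/2$. On a generic finite grid, however fine, the REE price is $(y+X)/2$. Stable equilibria do not exhibit this discontinuity.

To state this, write prices as functions of the quantile $t\in[0,1]$ of $y$. For a function $\psi$ on $[0,1]$, let $\Iso(\psi)$ be the slope of the greatest convex minorant of $t\mapsto\int_0^t\psi$. For step functions, this agrees with our earlier definition (Barlow et al. (1972, Ch. 1)).

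\begin{proposition}\label{cont}
Consider a sequence of finite asset markets whose distributions $\nu_k$ of $(y,X)$ converge weakly to $\nu$, where $y$ has no atoms under $\nu$. Let $\eta_k\to0$ at any rate. Then the Walrasian stable equilibria converge in $L^2[0,1]$ to $\Iso(\psi)$, where $\psi(t)$ is the value of $(y+\mathbb{E}_\nu[X\mid y])/2$ at the $t$-quantile of $y$.
\end{proposition}

\begin{proof}
Let $F_k(t)$ be the integral over $[0,t]$ of the full-information price in market $k$, and let $F(t)=\int_0^t\psi$. Every $t\in(0,1)$ equals $\nu(y\leq z)$ for some $z$. Then $t_k=\nu_k(y\leq z)\to t$, and
\[
F_k(t_k)=\int_{y\leq z}\frac{y+X}{2}\,d\nu_k\ \longrightarrow\ \int_{y\leq z}\frac{y+X}{2}\,d\nu=F(t)
\]
All these functions are $1$-Lipschitz, hence $F_k\to F$ uniformly. Their greatest convex minorants then converge uniformly as well. The minorants' slopes lie in $[0,1]$ and converge almost everywhere, and therefore in $L^2$. The claim now follows from (\ref{iso}).
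\end{proof}

When $\psi$ is strictly increasing, the limit is the noisy REE price. When $\psi$ cannot be inverted, the usual construction of noisy REE breaks down, but the limit still exists.

\section{Related Literature}

The closest work is AS, from whom we take the hidden-charge market, the matrix representation of subjective models, and equation (\ref{AS}). They build on Spiegler's (2016) account of causal misperceptions and on Eyster and Piccione's (2013) model of asset pricing with diverse coarse theories. AS assume that prices are read exactly, and they do not study price adjustment. Our results do not contradict theirs. They show when their equilibrium is the limit of orderly equilibria under slightly imprecise reading, and what the limit is otherwise.

The idea of smoothing the inference from prices is old. Following the non-existence examples of Kreps (1977) and Jordan and Radner (1982), it has served to restore continuity and obtain existence theorems, notably in Anderson and Sonnenschein (1982) and Allen (1985). The existence claim in Proposition \ref{order} is of this kind. Our contribution is to identify the limit as smoothing vanishes, and to prove that it is unique and attracts all orderly paths. Other routes to robust partial revelation rely on continuous state spaces (Ausubel (1990)) or on wealth effects (Breugem (2026)). Dutta and Morris (1997) relax the requirement that traders share point expectations about prices. Bond et al. (2010) study the difficulty of learning from a price that is non-monotone in fundamentals.

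Several literatures ask whether a revealing equilibrium can be attained. Dubey et al. (1987) question how information gets into prices in the first place. Blume and Easley (1982) show that learning need not lead to REE, and Desgranges and Guesnerie (2004) survey failures of eductive stability. By contrast, Jordan (1985) constructs an estimation procedure that generically converges to rational expectations with finitely many states. Our obstruction concerns a different process, in which prices move continuously and beliefs are continuous in the price.

Ironing is familiar from Mussa and Rosen (1978) and Myerson (1981), where a designer maximizes an objective subject to monotonicity imposed by incentive compatibility. Here no one chooses the price function, and $E$ need not be the gradient of any objective. The limiting dynamics in our proof form a projected dynamical system (Dupuis and Nagurney (1993)), and they resemble the sticky particles of Brenier and Grenier (1998). The uniqueness proof for Theorem \ref{lin} is an $L^1$ comparison argument of the type used by Crandall and Tartar (1980). Finally, limited price recognition appears in Rubinstein (1993), and similarity-weighted frequencies are axiomatized by Billot et al. (2005).

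\section{Conclusion}

Whether a price function reveals the state is usually treated as a question of whether it is one-to-one. This paper showed that when buyers read prices with slight imprecision, the order of prices matters as well. In the markets we studied, orderly prices approach the full-information equilibrium when it agrees with the ranking of supply. When it does not, the market irons it, and the resulting loss of information survives as the imprecision vanishes. We close with two comments on the scope of the results.\bigskip

\noindent\textit{Equilibrium selection}

\noindent Theorems \ref{iron} and \ref{bell} concern paths that start at orderly prices. They do not rule out other rest points of (\ref{tat}), which a market might reach by a jump. Only in linear markets do we show that all other equilibria fail Walrasian stability. The argument also relies on there being a single price, since two price vectors can exchange places without meeting.\bigskip

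\noindent\textit{The reading rule}

\noindent Proposition \ref{order} holds for every reading rule, and Theorem \ref{bell} holds for every regular family. Theorems \ref{iron} and \ref{lin} use the spline. We have not characterized the limit when several types average over states and aggregate demand is non-linear in their estimates. The order of prices is preserved in that case too, but demand no longer has the form (\ref{dem}).\bigskip\bigskip

\noindent{\LARGE Appendix: Omitted Proofs}\bigskip

\noindent For orderly $h$, let $g_i=h_{i+1}-h_i$. We suppress the argument $h$ in $D_j$ and $\widehat D$. Let $L$ be a common Lipschitz constant of the $D_j$ and $Q_i$ with respect to $\phi$. Let $\bar D>0$ bound all $|D_j|$, and let $a>0$ be the minimum of $Q_i(\phi)-Q_{i+1}(\phi)$ over $i$ and $\phi\in I$. We use summation by parts in the following form. If $\sum_j\mu_jw_j=0$, then
\begin{equation}
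\sum_j\mu_jz_jw_j=\sum_{i=1}^{N-1}(z_{i+1}-z_i)\sum_{j>i}\mu_jw_j \label{sbp}
\end{equation}

\begin{lemma}\label{spline}
Under the spline rule, $\Gamma$ is Lipschitz in $h$. For orderly $h$ and $x\in\mathbb{R}^N$, let $R_i(x)=\sum_{j>i}\mu_j(x_j-(\Gamma x)_j)$. Then:\medskip

\noindent$(i)$ $R_0(x)=0$, and $g_iR_i(x)=\eta[(\Gamma x)_{i+1}-(\Gamma x)_i]$ for $1\leq i<N$.\medskip

\noindent$(ii)$ $\sum_{j,l}\mu_j\Gamma_{jl}(h_j-h_l)^2\leq2\eta|I|$.\medskip

\noindent$(iii)$ Conditions (R1)--(R3) hold.
\end{lemma}

\begin{proof}
In terms of $z_i=f(h_i)$, the problem is to minimize
\[
\sum_j\mu_j(x_j-z_j)^2+\eta\sum_{i:g_i>0}\frac{(z_{i+1}-z_i)^2}{g_i}
\]
subject to $z_{i+1}=z_i$ when $g_i=0$. The equations in $(i)$ are these constraints and the first-order conditions for adding a constant to all $z_j$ with $j>i$.

They form a square linear system in $z=\Gamma x$. If $x=0$, then (\ref{sbp}) gives $-\sum_j\mu_jz_j^2=\sum_ig_iR_i^2/\eta\geq0$, and so $z=0$. The system is thus non-singular for all $g\geq0$. Hence $\Gamma$ is smooth on the compact convex set of orderly price functions. The same holds for every other ordering of the states, and so $\Gamma$ is Lipschitz on $I^N$.

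Since $R_0\equiv0$, $\mu$ is invariant under $\Gamma$. Using this fact, (\ref{sbp}) and $(i)$, the sum in $(ii)$ equals
\[
2\sum_j\mu_jh_j\big(h_j-(\Gamma h)_j\big)=2\sum_ig_iR_i(h)=2\eta\big[(\Gamma h)_N-(\Gamma h)_1\big]\leq2\eta|I|
\]

Now let $x$ be the indicator of state $j$. For $i<j$, $R_i(x)=\sum_{l\leq i}\mu_l\Gamma_{lj}\geq0$. For $i\geq j$, $R_i(x)=-\sum_{l>i}\mu_l\Gamma_{lj}\leq0$. By $(i)$, $\Gamma_{ij}$ weakly rises with $i$ up to $i=j$ and weakly falls thereafter. This gives (R2). It also gives (R1), because $\sum_i\mu_i\Gamma_{ij}=\mu_j$. Finally, $(ii)$ implies (R3) with $\rho(\eta)=(2\eta|I|/\min_i\mu_i)^{1/2}$.
\end{proof}

\noindent{\large Theorem \ref{iron}}

\noindent\textit{Step 1: Transfers of demand.} Along an orderly path, define
\[
u_i=\sum_{j>i}\mu_j\big[D_j(h_j)-\widehat D(h_j)\big],\qquad i=0,\ldots,N
\]
Then $u_N=0$, and (\ref{tat}) can be written as
\begin{equation}
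\mu_i\dot h_i=\mu_iE_i(h)-u_{i-1}+u_i \label{flow}
\end{equation}
Define vectors $x$ and $x^i$ by $x_j=D_j(h_j)$ and $x^i_j=D_j(h_i)$. Let $P_i=R_i(x^i)$ for $1\leq i<N$, and let $\zeta=L\sqrt{2\eta|I|}$. By Lemma \ref{spline}$(ii)$ and the Cauchy--Schwarz inequality,
\[
L\sum_{j,l}\mu_j\Gamma_{jl}|h_j-h_l|\leq\zeta
\]
Since $|\widehat D(h_j)-(\Gamma x)_j|\leq L\sum_l\Gamma_{jl}|h_j-h_l|$, it follows that $|u_i-R_i(x)|\leq\zeta$.

Next, the invariance of $\mu$ under $\Gamma$ implies
\[
R_i(x)-P_i=\sum_{j,l}\mu_j\Gamma_{jl}(x_l-x_l^i)(\mathbf{1}_{l>i}-\mathbf{1}_{j>i})
\]
In every non-zero term, $h_i$ lies weakly between $h_j$ and $h_l$, so that $|x_l-x_l^i|\leq L|h_j-h_l|$. The sum is therefore at most $\zeta$ in absolute value. Together with Lemma \ref{spline}$(i)$, this gives
\begin{equation}
|u_0|\leq\zeta,\qquad|u_i-P_i|\leq2\zeta,\qquad|P_i|\leq2\bar D,\qquad|g_iP_i|\leq2\bar D\eta \label{est}
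\end{equation}

\noindent\textit{Step 2: Positive transfers cannot last.} By Lemma \ref{spline}$(i)$, $g_iP_i/\eta=(\Gamma x^i)_{i+1}-\widehat D(h_i)$. Moreover, $(\Gamma x^i)_{i+1}$ is within $Lg_i$ of $\widehat D(h_{i+1})$. Therefore,
\begin{equation}
\dot g_i=\frac{g_iP_i}{\eta}+Q_i(h_i)-Q_{i+1}(h_i)+e_i,\qquad|e_i|\leq2Lg_i \label{gap}
\end{equation}
Let $b=\eta a/(2\bar D)$, so that $\eta a\geq bP_i$. Then (\ref{gap}) implies $\eta\dot g_i\geq(g_i+b)(P_i-2L\eta)$. Divide by $g_i+b$ and integrate. For all $s<t$,
\begin{equation}
\int_s^tP_i\leq\eta\log\Big(1+\frac{2\bar D|I|}{\eta a}\Big)+2L\eta(t-s) \label{log}
\end{equation}
The R.H.S vanishes as $\eta\to0$, and it does not depend on the path.\medskip

\noindent\textit{Step 3: Limit paths.} Fix $T$. Take any sequence $\eta_k\to0$, with orderly paths $h^k$ on $[0,T]$ and transfers $u^k$. The paths are uniformly Lipschitz and the transfers are uniformly bounded. Along a subsequence, $h^k$ converges uniformly to an orderly Lipschitz path $h$, and $u^k$ converges to some $u$ in the weak-$*$ topology of $L^\infty$. Equation (\ref{flow}) passes to the limit and holds almost everywhere.

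By (\ref{est}) and (\ref{log}), the integral of $u_i$ over every interval is non-positive. By (\ref{est}), $u_0^k$ and $g_i^ku_i^k$ converge to zero uniformly. Thus, almost everywhere,
\begin{equation}
u_0=u_N=0,\qquad u_i\leq0,\qquad g_iu_i=0\quad(1\leq i<N) \label{compl}
\end{equation}
Call an orderly Lipschitz path a \textit{limit path} if it satisfies (\ref{flow}) and (\ref{compl}) almost everywhere for some $u$. For a constant path, (\ref{flow}) and $u_N=0$ mean that $u_i=U_i(h)$. The constant limit paths are therefore exactly the ironed equilibria. Taking $h^k$ to be orderly equilibria, which exist by Proposition \ref{order}, we see that an ironed equilibrium exists.\medskip

\noindent\textit{Step 4: Limit paths contract.} Let $(h,u)$ and $(h',u')$ be two limit paths, and let $w(t)=\|h(t)-h'(t)\|$. Consider an interior time at which $w>0$, the functions $h,h',w$ are differentiable, and (\ref{flow}) and (\ref{compl}) hold for both paths. Exchanging the paths if necessary, the set $A=\{i:h_i-h_i'=w\}$ is non-empty. For $i\in A$, the non-negative function $w-(h_i-h_i')$ vanishes at this time, and so $\dot h_i-\dot h_i'=\dot w$.

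Let $\{k,\ldots,l\}$ be a maximal run of consecutive states in $A$. If $k>1$, then $g_{k-1}>g'_{k-1}\geq0$, and hence $u_{k-1}=0\geq u'_{k-1}$. If $l<N$, then $g_l'>g_l\geq0$, and hence $u_l'=0\geq u_l$. Both conclusions are trivial when $k=1$ or $l=N$, respectively. Summing (\ref{flow}) over the run and using (A3),
\[
\dot w\sum_{i=k}^l\mu_i=\sum_{i=k}^l\mu_i\big[E_i(h)-E_i(h')\big]-(u_{k-1}-u'_{k-1})+(u_l-u_l')\leq-\kappa w\sum_{i=k}^l\mu_i
\]
It follows that $w(t)\leq e^{-\kappa t}w(0)$. Applied to constant paths, this shows that the ironed equilibrium is unique, which proves $(i)$.\medskip

\noindent\textit{Step 5: Conclusion.} Given $\xi$, choose $T$ such that $e^{-\kappa T}|I|<\xi$. By Step 4, every limit path satisfies $\|h(T)-h^*\|<\xi$. Hence there is $\eta_0$ such that for $\eta<\eta_0$, every orderly path satisfies $\|h(T)-h^*\|\leq\xi$. Otherwise, Step 3 would produce a limit path that violates the strict inequality. For $t>T$, apply the same statement to the path that starts at $h(t-T)$, which is orderly by Proposition \ref{order}. This proves $(ii)$.

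If $h^F$ is orderly, it is an ironed equilibrium, and so $h^*=h^F$. If $U_i(h^*)=0$ for all $i$, then $E(h^*)=0$, and so $h^F=h^*$ is orderly. Finally, suppose $U_i(h^*)<0$. At orderly equilibria, $u_i=U_i(h)$. By $(ii)$ and (\ref{est}), $P_i\to U_i(h^*)$ and $g_i\to0$. Setting $\dot g_i=0$ in (\ref{gap}) gives the limit in $(iii)$. $\blacksquare$\bigskip

\noindent{\large Theorem \ref{bell}}

\noindent The path is orderly by Proposition \ref{order}. We bound it from below and from above. In each case we track the maximum of finitely many Lipschitz functions of time. At almost every time, all of them and their maximum are differentiable, and the derivative of the maximum equals that of every function that attains it.\medskip

\noindent\textit{Lower bound.} Let $w=\max_i(\bar h_i-h_i)$, and suppose $w>2\varepsilon$. Let $i$ attain the maximum, and choose $j\leq i$ and $G$ such that $\bar h_i=V_{Gj}(\bar h)$. By (\ref{new}), $\bar h_j\geq V_{Gj}(\bar h)$, and hence $\bar h_j=\bar h_i$. Since $h_j\leq h_i$, state $j$ also attains the maximum. Therefore,
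\[
V_{Gj}(h)\geq V_{Gj}(\bar h)-\frac w2=h_j+\frac w2>h_j+\varepsilon
\]
This implies $D_j(h_j)\geq m_G$. By (R1), $\dot w=-\dot h_j\leq1-m_G\mu_j$. This is negative and bounded away from zero. Hence $w\leq2\varepsilon$ from some time on, and this time can be chosen independently of $\eta$ and of the starting point.\medskip

\noindent\textit{Upper bound.} Let $\underline Q=\min_IQ_N>0$ and $K=2(\bar D+1)/a$. Choose $z>0$ such that $4Lz\leq a$ and $2Kz\leq\xi$. Choose $\eta_0$ such that $N\bar D\rho(\eta)/z\leq\underline Q/2$ for all $\eta<\eta_0$. Now let
\[
w=\max_i\big[h_i-\bar h_i+K(z-g_i)^+\big]
\]
where the last term is zero for $i=N$. Suppose $w>2\varepsilon+\xi$, and let $i$ attain the maximum. Then $h_i-\bar h_i\geq w-\xi/2>w/2+\varepsilon$. Since $h\leq\bar h+w$ in every state, for all $j\leq i$,
\[
V_j(h)\leq V_j(\bar h)+\frac w2\leq\bar h_i+\frac w2<h_i-\varepsilon
\]
A consumer who recalls a state $j\leq i$ thus does not buy at $h_i$, and so
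\[
\widehat D(h_i)=\sum_{j>i}\Gamma_{ij}D_j(h_i)
\]

Suppose first that $i=N$ or $g_i\geq z$. By (R3), $\widehat D(h_i)\leq\underline Q/2$. The term $(z-g_i)^+$ is at its minimum, and so its derivative is zero. Therefore, $\dot w=\dot h_i\leq-\underline Q/2$.

Suppose instead that $g_i<z$. By (R2) and the non-negativity of demand,
\[
\widehat D(h_i)\leq\sum_{j>i}\Gamma_{i+1,j}D_j(h_i)\leq\widehat D(h_{i+1})+Lz
\]
Hence $\dot g_i\geq a-2Lz\geq a/2$, and $\dot w=\dot h_i-K\dot g_i\leq\bar D-Ka/2=-1$.

In both cases, $w$ falls at a rate that is bounded away from zero. Hence $w\leq2\varepsilon+\xi$ from some time on, independently of $\eta<\eta_0$ and of the starting point. $\blacksquare$\bigskip

\noindent{\large Theorem \ref{lin}}

\noindent\textit{Stability is equivalent to orderliness.} Equilibrium prices are distinct, by (A1). Let $h_i<h_j$ be two prices with no other price between them. On $[h_i,h_j]$, excess demand in each state is affine. In state $i$, it is zero at $h_i$ and equals $Q_j(h_j)-Q_i(h_j)$ at $h_j$. In state $j$, it is zero at $h_j$ and equals $Q_i(h_i)-Q_j(h_i)$ at $h_i$. Each has the sign that stability requires if and only if $i<j$. Beyond the extreme prices, $W$ is constant, and so excess demand is strictly decreasing. Thus, an equilibrium is stable if and only if it is orderly. One exists by Proposition \ref{order}.\medskip

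\noindent\textit{Uniqueness.} Let $\omega_i(\phi)=\phi+Q_i(\phi)$, with slope $\omega_i'\in[1,1+\sigma]$. In equilibrium, $W(h_i)=\omega_i(h_i)$, and so $E(h)=X(h)-\Gamma X(h)$. By Lemma \ref{spline}$(i)$, an orderly equilibrium satisfies $U_0(h)=U_N(h)=0$ and $U_i(h)=\eta s_i(h_i,h_{i+1})$ for $1\leq i<N$, where for $x<y$ in $I$,
\begin{align*}
s_i(x,y)=\frac{\omega_{i+1}(y)-\omega_i(x)}{y-x}&=\omega_{i+1}'-\frac{Q_i(x)-Q_{i+1}(x)}{y-x}\\
&=\omega_i'-\frac{Q_i(y)-Q_{i+1}(y)}{y-x}
\end{align*}
Thus, $s_i$ is increasing in $y$, decreasing in $x$, and below $1+\sigma$.

Let $h,h'$ be orderly equilibria, and suppose $A=\{i:h_i>h_i'\}$ is non-empty. Let $\{k,\ldots,l\}$ be a maximal run in $A$. If $k>1$, then $h_{k-1}\leq h'_{k-1}$ and $h_k>h_k'$, and so $U_{k-1}(h)\geq U_{k-1}(h')$. Likewise, $U_l(h)\leq U_l(h')$ if $l<N$. Both inequalities are trivial when $k=1$ or $l=N$, respectively. Since $\sum_{i=k}^l\mu_iE_i=U_{k-1}-U_l$, summing over the runs gives
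\[
\sum_{i\in A}\mu_i\big[E_i(h)-E_i(h')\big]\geq0
\]
However, $E_i(h)-E_i(h')=\delta(B(h-h'))_i-\omega_i'(h_i-h_i')$. Since $B$ leaves $\mu$ invariant, the same sum is at most $-(1-\delta)\sum_i\mu_i(h_i-h_i')^+<0$. This is a contradiction. Hence $h\leq h'$, and by symmetry $h=h'$.\medskip

\noindent\textit{The bound.} Write $h=h^\eta$, let $g^*$ denote the gaps of $h^*$, and let $\langle x,z\rangle=\sum_i\mu_ix_iz_i$. By (\ref{sbp}),
\begin{align*}
\langle E(h),h^*-h\rangle=\eta\sum_i(g_i^*-g_i)s_i&\leq\eta\big[(1+\sigma)|I|+\omega_1(h_1)-\omega_N(h_N)\big]\\
&\leq\eta\big[(1+\sigma)|I|+\max_I(Q_1-Q_N)\big]
\end{align*}
where the last step uses $\omega_N(h_N)\geq\omega_N(h_1)$. By (\ref{sbp}) and the definition of ironed equilibrium,
\[
\langle E(h^*),h-h^*\rangle=\sum_i(g_i-g_i^*)U_i(h^*)\leq0
\]
The two left-hand sides add up to $\langle E(h)-E(h^*),h^*-h\rangle$. By Jensen's inequality, $B$ has norm at most one in $L^2(\mu)$. Since $\omega_i'\geq1$, this inner product is at least $(1-\delta)\langle h-h^*,h-h^*\rangle$, which gives the bound. $\blacksquare$

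\end{document}
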